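# How close does conditional augmentation come to marginal augmentation? Exact results for the $t$ model

Claude

*Autonomous unpublished manuscript*

## Summary

Meng & van Dyk (1999) observed numerically that, for the $t$ model, rescaling the latent weights by a suitable power of the scale parameter works as well as marginalising over a working scale. We determine in what sense this is true for $t$ regression with $n$ observations, $d$ responses, $p$ covariates and known degrees of freedom $\nu$, assuming the usual non-informative prior, full-rank data and a proper posterior. For the coefficients and the precision matrix, when their posterior variances are finite, the lag-1 autocorrelation criterion has the exact optimal power $(n-p)/\{n\nu+d(n-p)-2\}$, whatever the data. At this power the two samplers have identical Bayesian fractions of missing information. Their geometric rates can nevertheless differ. If $n\nu>2$ and $n>p+d+1$, the power suggested by the EM algorithm retains at least a fraction $1-\max(p+d+1,2/\nu)/n$ of the efficiency of marginal augmentation, for every dataset and every square-integrable estimand. If $\nu$ is fixed, $p/n\to0$ and $d/n\to c\in(0,1)$, the best power has worst-case relative efficiency tending to $-c/\log(1-c)$, uniformly in the data.

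*Some key words*: Data augmentation; Fraction of missing information; Maximal correlation; Multivariate $t$ distribution; Parameter expansion; Partial noncentring; Working parameter.

## 1. Introduction and overview

A working parameter can be put to two uses in the data augmentation algorithm of Tanner & Wong (1987). Conditional augmentation fixes it at a good value, and marginal augmentation integrates it out. Meng & van Dyk (1999) applied both methods to the univariate $t$ model. Their conditional sampler multiplies the latent weights by $\sigma^{-2\alpha}$, and their marginal sampler multiplies them by a free scale with an improper prior. The smallest lag-1 autocorrelations of $\tau=\sigma^{-2}$ under the first sampler, in their Table 1, matched those under the second, in their Fig. 1. Their § 4·2 interprets this as a possible equality of two minimised maximal correlations. The minimising $\alpha$ was near the EM optimum $1/(1+\nu)$, but the criterion appeared analytically intractable and was evaluated by simulation.

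Is the agreement exact, is it an approximation that needs well-behaved data, or is it something else? Later theory does not appear to say. Liu & Wu (1999) and Hobert & Marchev (2008) showed that the Haar working prior is at least as good as any proper one, and Khare & Hobert (2011) obtained comparisons of eigenvalues. These results order the samplers without bounding the difference between them. Marchev & Hobert (2004), Roy & Hobert (2010) and Hamura (2026) gave conditions for geometric ergodicity or the trace-class property in $t$ models. Yu & Meng (2011) showed that interweaving two augmentations can reproduce the optimal marginal sampler. For a single reparameterisation, exact optima are available in Gaussian models (Papaspiliopoulos, Roberts & Sköld, 2007). Otherwise the usual guide is a normal approximation that replaces the sampler by its EM counterpart (Sahu & Roberts, 1999; van Dyk & Meng, 2001, 2010). For EM itself, the two approaches coincide in the $t$ model (Meng & van Dyk, 1997; Liu, Rubin & Wu, 1998).

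We answer the question without approximating the posterior, which may be skewed or multimodal. In § 2 we show that conditional augmentation reveals just one more scalar than marginal augmentation, and that the distribution of this scalar is free of the data. In § 3 we solve the autocorrelation criterion exactly. The agreement seen by Meng and van Dyk turns out to be an identity for $\tau$, but it fails for the geometric rate, already when the location is known. In § 4 we bound the loss for all functions at once, by means of an inequality for geometric means of gamma variables. In § 5 we find the limiting loss. This justifies the EM approximation for arbitrary data in fixed dimension, and shows that it fails when the dimension is proportional to the sample size.

## 2. The two samplers

### 2·1. *Model and criteria*

Let $y_i\in R^d$ and $x_i\in R^p$, where $p=0$ means that the location is known to be zero. Suppose that, independently for $i=1,\ldots,n$,

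$$y_i=\beta^{\rm T}x_i+\Sigma^{1/2}z_i/\sqrt{\tilde q_i},\qquad z_i\sim N_d(0,I),\quad \tilde q_i\sim\chi^2_\nu/\nu,\quad z_i\perp\tilde q_i,$$

with $\nu>0$ known. The prior for $\theta=(\beta,\Sigma)$ is proportional to $|\Sigma|^{-(d+1)/2}$. Throughout, a dataset means one for which the matrix with rows $(x_i^{\rm T},y_i^{\rm T})$ has rank $p+d$ and the posterior is proper; see Fernández & Steel (1999) on propriety. The data need not come from the model. All distributions below are conditional on the data.

Write

$$Q=\sum_i\tilde q_i,\qquad u=\tilde q/Q,\qquad m=(\nu+d)/2,\qquad N=nm.$$

Conditional augmentation uses the missing data

$$q=|\Sigma|^{-\alpha}\tilde q\qquad(0\leqslant\alpha\leqslant1/d).$$

Let $P_\alpha$ be the sampler that draws $q$ given $\theta$ and then $\theta$ given $q$. The standard algorithm is $P_0$, and the EM optimum is $\alpha=1/(\nu+d)$ (Meng & van Dyk, 1997).

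Let $P_*$ be the sampler that draws $u$ given $\theta$ and then $\theta$ given $u$. This is marginal augmentation with the Haar prior on the working scale. Indeed, that algorithm replaces $Q$ by an independent $\chi^2_{n\nu}/\nu$ variable before drawing $\theta$, and we show below that this is the distribution of $Q$ given $u$.

For a nonconstant square-integrable $h(\theta)$, let $r_\alpha(h)$ and $r_*(h)$ be the stationary lag-1 autocorrelations. They satisfy (Liu, Wong & Kong, 1994)

$$\mathscr E_\alpha(h)\equiv E\{{\rm var}(h\mid q)\}=\{1-r_\alpha(h)\}\,{\rm var}(h),$$

$$\mathscr E_*(h)\equiv E\{{\rm var}(h\mid u)\}=\{1-r_*(h)\}\,{\rm var}(h).$$

The geometric rates are $\lambda_\alpha=\sup_hr_\alpha(h)$ and $\lambda_*=\sup_hr_*(h)$. Since $u$ is a function of $q$, we have $\mathscr E_\alpha\leqslant\mathscr E_*$. We define the relative efficiency of conditional augmentation as

$$e(\alpha)=\inf_h\frac{\mathscr E_\alpha(h)}{\mathscr E_*(h)}=\inf_h\frac{1-r_\alpha(h)}{1-r_*(h)}\leqslant1.$$

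This number controls both the geometric rate and the Monte Carlo variance. Let $J(h)$ be the sum of the autocorrelations of $h$ over lags $0,1,2,\ldots$. Then

$$e(\alpha)(1-\lambda_*)\leqslant1-\lambda_\alpha\leqslant1-\lambda_*,\qquad J_*(h)\leqslant J_\alpha(h)\leqslant J_*(h)/e(\alpha).\tag{2·1}$$

The second pair of inequalities follows from the standard spectral identity ${\rm var}(h)J(h)=\sup_g\{2\,{\rm cov}(h,g)-\mathscr E(g)\}$.

### 2·2. *What conditional augmentation reveals*

Let ${\rm Ga}(a)$ denote the gamma distribution with shape $a$ and unit scale, with ${\rm Ga}(0)$ a point mass at zero. Define

$$a_0=\frac{n\nu}2,\qquad a_j=\frac{n-p-j+1}2\quad(1\leqslant j\leqslant d),\qquad a_{d+1}=\frac{d(d-1)}4+\frac{pd}2 .$$

These shapes sum to $N$.

**Lemma 1.** *Under the joint posterior of $(\theta,\tilde q)$ there are variables $G_j\sim{\rm Ga}(a_j)$, for $0\leqslant j\leqslant d+1$, independent of each other and of $u$, such that*

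$$T=\sum_{j=0}^{d+1}G_j,\qquad W=(1-d\alpha)\log G_0+\alpha\sum_{j=1}^d\log G_j,\qquad\phi=W-\log T$$

*have the following properties:*

(i) *$q$ and $(u,W)$ determine each other;*

(ii) *$T$ is independent of $(\theta,u)$, and $\phi$ is a function of $(\theta,u)$.*

*Proof.* With $\delta_i=(y_i-\beta^{\rm T}x_i)^{\rm T}\Sigma^{-1}(y_i-\beta^{\rm T}x_i)$, the joint posterior density is proportional to

$$|\Sigma|^{-(n+d+1)/2}\prod_i\tilde q_i^{\,m-1}\exp\{-\tilde q_i(\nu+\delta_i)/2\}.\tag{2·2}$$

Let $X$ be the design matrix and $U={\rm diag}(u)$. Let $\hat\beta$ and $S=LL^{\rm T}$ be the least squares estimate and the residual sum of squares matrix under the weights $u$. The rank assumption makes $S$ positive definite. Define

$$M=QL^{\rm T}\Sigma^{-1}L,\qquad Z=(QX^{\rm T}UX)^{1/2}(\beta-\hat\beta)\Sigma^{-1/2}.\tag{2·3}$$

By normal regression theory, given $\tilde q$ these matrices are independent, $M$ is standard Wishart on $n-p$ degrees of freedom, and $Z$ has independent $N(0,1)$ entries.

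Integrating $\theta$ out of (2·2) leaves

$$e^{-\nu Q/2}\,|QX^{\rm T}UX|^{-d/2}\,|QS|^{-(n-p)/2}\prod_i\tilde q_i^{\,m-1}.$$

With the Jacobian $Q^{n-1}$, this is $Q^{n\nu/2-1}e^{-\nu Q/2}$ times a function of $u$. Hence $G_0=\nu Q/2\sim{\rm Ga}(a_0)$, and $u$, $G_0$, $M$ and $Z$ are independent.

Write $M=CC^{\rm T}$, where $C$ is the lower triangular Cholesky factor. By Bartlett's decomposition, the entries of $C$ are independent, those below the diagonal are $N(0,1)$, and $G_j=C_{jj}^2/2\sim{\rm Ga}(a_j)$ for $1\leqslant j\leqslant d$. Let $2G_{d+1}$ be the sum of squares of the entries of $Z$ and of the entries of $C$ below the diagonal. Taking determinants in (2·3) gives

$$\log|\Sigma|=\log|S/\nu|+d\log G_0-\sum_{j=1}^d\log G_j .\tag{2·4}$$

Thus $W$ differs from $\log Q-\alpha\log|\Sigma|=\log\sum_iq_i$ by a function of $u$, which proves (i).

Each $G_j$ is $Q$ times a function of $(\theta,u)$, so $\phi$ is a function of $(\theta,u)$. Finally,

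$$T=\tfrac12\{\nu Q+{\rm tr}(M)+{\rm tr}(Z^{\rm T}Z)\}=\sum_ig_i,\qquad g_i=\tilde q_i(\nu+\delta_i)/2.\tag{2·5}$$

By (2·2), the $g_i$ are independent ${\rm Ga}(m)$ variables, independent of $\theta$. Their sum $T$ is therefore independent of $(\theta,g_1/T,\ldots,g_n/T)$, which determines $u$. □

Marginal augmentation thus conditions on $u$, while conditional augmentation conditions on $u$ and on $W=\phi+\log T$, a noisy observation of $\phi$. The distribution of $u$ is intractable and depends on the data, but it is common to the two samplers.

## 3. Exact comparisons

### 3·1. *The optimal working parameter*

The autocorrelation criterion of Meng & van Dyk (1999, § 2·2) asks for the $\alpha$ that maximises $E\{{\rm var}(\theta\mid q)\}$ in the positive semidefinite order. Equivalently, it minimises the Bayesian fraction of missing information. The answer depends on the coordinates chosen for $\theta$.

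**Theorem 1.** *Let $\vartheta$ be the vector of entries of $(\beta,\Sigma^{-1})$, and suppose that it has finite posterior variance. Then $E\{{\rm var}(\vartheta\mid q)\}\leqslant E\{{\rm var}(\vartheta\mid u)\}$, with equality if and only if $\alpha$ equals*

$$\hat\alpha=\frac{n-p}{n\nu+d(n-p)-2}.$$

*In particular, $\hat\alpha$ is the unique optimum, and $r_{\hat\alpha}(h)=r_*(h)$ for every nonconstant linear function $h$ of $\vartheta$. The same statements hold for $(\beta,\Sigma)$, when this has finite posterior variance, with $\hat\alpha$ replaced by*

$$\frac{n-p-d-1}{n\nu+d(n-p-d-1)}.$$

*Proof.* The difference between the two matrices is the variance of $E(\vartheta\mid u,W)-E(\vartheta\mid u)$, so we must decide when this difference of means vanishes. Since $Z$ has mean zero and is independent of $(u,G_0,M)$, we have $E(\beta\mid u,W)=\hat\beta$ for every $\alpha$.

By (2·3), $\Sigma^{-1}=(\nu/2)(L^{\rm T})^{-1}(M/G_0)L^{-1}$. Finite variance forces $a_0>2$, so $0<\hat\alpha<1/d$. The distribution of $M$ is invariant under orthogonal conjugation, and $W$ depends on $M$ only through $|M|$. Hence $E(M/G_0\mid u,W)$ is a multiple of the identity. As $M_{11}=2G_1$,

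$$E(M/G_0\mid u,W)=2E(G_1/G_0\mid W)\,I.$$

For imaginary $z$, the formula for the moments of a gamma variable gives

$$E\left(\frac{G_1}{G_0}e^{zW}\right)=\frac{a_1+\alpha z}{a_0-1+(1-d\alpha)z}\,E(e^{zW}).\tag{3·1}$$

By uniqueness of Fourier transforms, $E(G_1/G_0\mid W)$ is constant if and only if the left side equals $E(G_1/G_0)E(e^{zW})$ for all such $z$. This is the classical test for constant regression (Kagan, Linnik & Rao, 1973). Since the gamma function has no zeros, the condition is that the fraction in (3·1) be free of $z$. This means $\alpha(a_0-1)=(1-d\alpha)a_1$, that is $\alpha=\hat\alpha$.

For $\Sigma=(2/\nu)L(G_0M^{-1})L^{\rm T}$, use $(M^{-1})_{dd}=1/(2G_d)$. Finite variance forces $a_d>2$, and the fraction becomes $\{a_0+(1-d\alpha)z\}/(a_d-1+\alpha z)$. It is constant exactly at the stated value. □

The example of Meng and van Dyk has $p=d=1$, so

$$\hat\alpha=\frac{n-1}{n(1+\nu)-3}.$$

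For $n=100$ and $\nu=1,2,4,9$ this gives 0·503, 0·333, 0·199 and 0·099. Moreover, $\min_\alpha r_\alpha(\tau)=r_*(\tau)$ exactly, for every dataset with ${\rm var}(\tau)<\infty$.

### 3·2. *The geometric rates need not agree*

The two optimal powers in Theorem 1 generally differ, so the agreement is tied to the function being monitored. The next result shows that the two minimised maximal correlations are unequal in the simplest $t$ model.

**Proposition 1.** *If $d=1$, $p=0$ and no $y_i$ is zero, then $\inf_{0\leqslant\alpha\leqslant1}\lambda_\alpha>\lambda_*$.*

*Proof.* Write $\Sigma=\sigma^2$ and $\Delta=\log(G_1/G_0)$, so that $\sigma^2=Se^{-\Delta}/\nu$. Given $u$ and $W=w$, the density of $\Delta$ is proportional to

$$\exp\left[\{(1-\alpha)a_1-\alpha a_0\}\Delta-e^w\{e^{-\alpha\Delta}+e^{(1-\alpha)\Delta}\}\right].$$

As $w\to-\infty$, this expression increases to a nonintegrable exponential function, so the conditional probability of every bounded interval tends to zero. Along some sequence $w\to-\infty$, the conditional distribution therefore converges to a distribution on $\{-\infty,\infty\}$ that is free of $u$. In particular $\sigma^2$ is not independent of $q$, so $\lambda_\alpha>0$.

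Now suppose that $\lambda_\alpha=\lambda_*>0$. Relative to the Dirichlet$(m,\ldots,m)$ distribution, $u$ given $\sigma^2$ has density

$$\prod_ib_i^m\Big/\Big(\sum_ib_iu_i\Big)^N,\qquad b_i=\nu+y_i^2/\sigma^2 .$$

This extends to a positive continuous function on the product of the closed simplex and $[0,\infty]$. Hence $P_*$ is a compact operator, and it has a centred eigenfunction $h=P_*h/\lambda_*$ that is continuous on $[0,\infty]$.

From $\lambda_*=r_*(h)\leqslant r_\alpha(h)\leqslant\lambda_\alpha$ we obtain $E(h\mid u,W=w)=E(h\mid u)$, which holds for all $(u,w)$ by continuity. Letting $w\to-\infty$ along the above sequence shows that $E(h\mid u)$ is a fixed weighted average of $h(0)$ and $h(\infty)$. Thus $r_*(h)=0$, a contradiction. It follows that $\lambda_\alpha>\lambda_*$ for every $\alpha$.

Finally, $\lambda_\alpha$ is the supremum of $2E\{h(\theta)k(q)\}-E\{k(q)^2\}$ over standardised $h$ and bounded continuous $k$. Each such expression is continuous in $\alpha$. Hence $\lambda_\alpha$ is lower semicontinuous and attains its infimum on $[0,1]$. □

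## 4. A bound for all functions and all datasets

### 4·1. *An inequality for gamma variables*

We need to bound how much $W$ can reveal about any function of $\phi$. The proof bounds a conditional variance and then uses the familiar passage from Lipschitz contraction to a spectral bound; see, for example, Ollivier (2009). The first step is related to bounds on the variance of a log-concave log density (Fradelizi, Madiman & Wang, 2016).

**Lemma 2.** *Let $G_j\sim{\rm Ga}(a_j)$ be finitely many independent variables, and let $N=\sum a_j$. Let $\omega_j\geqslant0$ sum to one, with $a_j>1$ whenever $\omega_j>0$. Put*

$$T=\sum G_j,\qquad W=\sum\omega_j\log G_j,\qquad\phi=W-\log T,\qquad s=\min_{j:\,\omega_j>0}\frac{a_j-1}{\omega_j}.$$

*Then ${\rm var}(T\mid W)\leqslant N-1-s$, and the squared maximal correlation $\rho$ between $\phi$ and $W$ satisfies $\rho\leqslant1-s/(N-1)$.*

*Proof.* The variable $T\sim{\rm Ga}(N)$ is independent of the proportions $G_j/T$, and hence of $\phi$. The density of $W$ is therefore

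$$e^{-F(w)}=E\exp\{N(w-\phi)-e^{w-\phi}\}/\Gamma(N).$$

Weighting the distribution of $\phi$ by the same integrand gives its conditional distribution given $W=w$, under which $T=e^{w-\phi}$. Differentiation yields

$$F'(W)=E(T\mid W)-N,\qquad F''(W)=E(T\mid W)-{\rm var}(T\mid W),\tag{4·1}$$

and, for bounded $g$,

$$\frac d{dw}E\{g(\phi)\mid W=w\}=-{\rm cov}\{g(\phi),T\mid W=w\}.\tag{4·2}$$

By (4·1), the variance bound is equivalent to $F''\geqslant F'+s+1$. In proving this we use only the indices with $\omega_j>0$. The vector of $\xi_j=\log G_j$ has density proportional to $e^{-H}$, where $H(\xi)=\sum(e^{\xi_j}-a_j\xi_j)$ has Hessian ${\rm diag}(G_j)$.

We use Theorem 4.2 of Brascamp & Lieb (1976). It states that, if $H$ has positive definite Hessian and $\omega^{\rm T}\xi$ has density $e^{-F}$, then

$$F''\geqslant E\left[\{\omega^{\rm T}(\nabla^2H)^{-1}\omega\}^{-1}\mid\omega^{\rm T}\xi\right],$$

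provided the integrals obtained by differentiating the marginal density twice converge locally uniformly. That condition holds here, because differentiation in the direction $(1,\ldots,1)$ only multiplies $e^{-H}$ by polynomials in $\sum e^{\xi_j}$. Thus

$$F''(W)\geqslant E(\Lambda\mid W),\qquad\Lambda=\Big(\sum\omega_j^2/G_j\Big)^{-1}.\tag{4·3}$$

Next put $\pi_j=\Lambda\omega_j^2/G_j$. Then

$$\sum\pi_j=1,\qquad\sum\pi_jG_j/\omega_j=\Lambda,\qquad\partial\pi_j/\partial\xi_j=-\pi_j(1-\pi_j).$$

For smooth compactly supported $k$ we have $k'(W)=\sum(\pi_j/\omega_j)\,\partial k(W)/\partial\xi_j$. Integration by parts, first in $W$ and then in $\xi$, gives

$$E\{k(W)F'(W)\}=E\{k'(W)\}=E\Big\{k(W)\sum\frac{\pi_j}{\omega_j}(G_j-a_j+1-\pi_j)\Big\}.$$

Consequently

$$F'(W)=E\Big(\Lambda-\sum\pi_j\frac{a_j-1}{\omega_j}-\sum\frac{\pi_j^2}{\omega_j}\ \Big|\ W\Big)\leqslant F''(W)-s-1,$$

by (4·3) and the Cauchy–Schwarz inequality $\sum\pi_j^2/\omega_j\geqslant1$. This proves the variance bound.

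For the second assertion let $R=e^{-W}=e^{-\phi}/T$. Its mean is finite because $a_j>\omega_j$ whenever $\omega_j>0$. The operator $Kg=E[E\{g(R)\mid\phi\}\mid R]$ is self-adjoint and positive semidefinite, and its norm on centred functions is $\rho$.

Let $g$ be bounded and centred, with Lipschitz constant $\ell$. Then $\bar g(x)=E\{g(x/T)\}$ has Lipschitz constant at most $\ell E(T^{-1})=\ell/(N-1)$. Since $e^{-\phi}=RT$ and $dR/dW=-R$, equation (4·2) gives

$$|(Kg)'(R)|=\frac{|{\rm cov}\{\bar g(RT),T\mid R\}|}R\leqslant\frac{\ell\,{\rm var}(T\mid W)}{N-1}\leqslant\gamma\ell,\qquad\gamma=1-\frac s{N-1}.$$

By iteration,

$$E(g\,K^tg)=E[g(R)\{K^tg(R)-K^tg(1)\}]\leqslant\gamma^t\ell\,\sup|g|\;E|R-1|$$

for every $t$. The spectral measure of $g$ is therefore supported on $[0,\gamma]$. Such $g$ are dense among centred square-integrable functions, so $\rho\leqslant\gamma$. □

### 4·2. *Application to the samplers*

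**Theorem 2.** *Suppose that $n\nu>2$ and $n>p+d+1$. For every dataset and every $\alpha\in[0,1/d]$,*

$$e(\alpha)\geqslant\frac1{n(\nu+d)-2}\min\left(\frac{n\nu-2}{1-d\alpha},\ \frac{n-p-d-1}\alpha\right),\tag{4·4}$$

*where division by zero gives $+\infty$. In particular,*

$$e\left(\frac1{\nu+d}\right)\geqslant1-\frac{\max(p+d+1,\,2/\nu)}n .$$

*Proof.* Let $\rho$ be the squared maximal correlation between the variables $\phi$ and $W$ of Lemma 1. Given $h$, put $h_u(\phi)=E(h\mid u,\phi)$. Because $T$ is independent of $(\theta,u)$, we have $E(h\mid u,\phi,T)=h_u(\phi)$. Hence $E(h\mid u,W)=E\{h_u(\phi)\mid u,W\}$. The pair $(\phi,W)$ is independent of $u$, so

$${\rm var}\{E(h\mid u,W)\mid u\}\leqslant\rho\,{\rm var}\{h_u(\phi)\mid u\}\leqslant\rho\,{\rm var}(h\mid u).$$

The expectation of the left side is $\mathscr E_*(h)-\mathscr E_\alpha(h)$. Therefore

$$e(\alpha)\geqslant1-\rho.\tag{4·5}$$

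Lemma 2, with weights $(1-d\alpha,\alpha,\ldots,\alpha,0)$, now gives (4·4). At $\alpha=1/(\nu+d)$, the minimum in (4·4) equals $(\nu+d)\{n-\max(p+d+1,2/\nu)\}$, which gives the last assertion. □

In the setting of Meng and van Dyk, with $n=100$, $p=d=1$ and $\nu\geqslant1$, Theorem 2 and (2·1) give

$$0{\cdot}97\,(1-\lambda_*)\leqslant1-\lambda_{1/(1+\nu)}\leqslant1-\lambda_*$$

for every dataset. The comparison is multiplicative, so it remains informative when widely separated modes make both samplers very slow.

Taking $\alpha=0$ also limits what marginal augmentation can gain over the standard algorithm. It multiplies the spectral gap by at most $\{n(\nu+d)-2\}/(n\nu-2)$.

## 5. The limiting relative efficiency

### 5·1. *A formula free of the data*

Define

$$d_*=-n\log(1-d/n),\qquad e_0(\alpha)=\left[(\nu+d)\left\{\frac{(1-d\alpha)^2}\nu+d_*\alpha^2\right\}\right]^{-1}.$$

**Theorem 3.** *Fix $\nu$, and let $n\to\infty$ with $p/n\to0$ and $d/n\to c\in[0,1)$. Then $e(\alpha)-e_0(\alpha)\to0$, uniformly over $\alpha\in[0,1/d]$ and over datasets. Consequently both $\sup_\alpha e(\alpha)$ and $e\{1/(\nu+d)\}$ converge, uniformly over datasets, to $1$ if $c=0$, and to*

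$$\frac c{-\log(1-c)}<1$$

*if $c>0$.*

For fixed $d$, the limit of $e_0(\alpha)$ is

$$\left[1+\frac d\nu\{1-(\nu+d)\alpha\}^2\right]^{-1}.\tag{5·1}$$

The EM value is thus the only fixed power whose relative efficiency tends to one, whether or not the posterior is close to normal. When $d$ is about $n/2$, the EM value is still asymptotically best, but its relative efficiency is only about 0·72.

### 5·2. *Proof of Theorem 3*

Let $\psi$ be the digamma function, and put

$$\kappa_n=\kappa_n(\alpha)=\frac{{\rm var}(\log T)}{{\rm var}(W)}=\frac{\psi'(N)}{(1-d\alpha)^2\psi'(a_0)+\alpha^2\sum_{j=1}^d\psi'(a_j)}\in(0,1].$$

We have $1/a<\psi'(a)<1/a+1/a^2$ and $\min(a_0,a_d)\to\infty$. Also $\sum_{j=1}^d1/a_j\sim2d_*/n$. Hence $\kappa_n(\alpha)/e_0(\alpha)\to1$ uniformly in $\alpha$. It suffices to show that $e(\alpha_n)-\kappa_n(\alpha_n)\to0$ along any sequence of datasets and powers $\alpha_n$.

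The ordinary squared correlation between $\phi$ and $W$ is $1-\kappa_n$. We first show that nonlinear functions do no better in the limit.

**Lemma 3.** *Along any such sequence, the squared maximal correlation $\rho_n$ between $\phi$ and $W$ satisfies $\rho_n\leqslant1-\kappa_n+o(1)$.*

*Proof.* By passing to subsequences, we may assume that $\rho_n\to\rho$ and $\kappa_n\to\kappa$. There is nothing to prove unless both limits are positive. Let $A_n$ and $B_n$ be $\phi$ and $\log T$, each centred and divided by ${\rm sd}(W)$, and put $V_n=A_n+B_n$.

For $k\geqslant3$, the $k$th cumulant of the logarithm of a ${\rm Ga}(a)$ variable is $\psi^{(k-1)}(a)=O(a^{1-k})$. The weights $\omega_j$ defining $W$ satisfy $\sum\omega_j^2/a_j\leqslant{\rm var}(W)$. Hence the $k$th cumulant of $V_n$ is $O\{\min(a_0,a_d)^{1-k/2}\}$, and that of $B_n$ is $O(N^{1-k/2})$. The cumulants of $A_n$ are the differences of these. Thus $(A_n,B_n)$ converges in distribution to independent variables $A\sim N(0,1-\kappa)$ and $B\sim N(0,\kappa)$.

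By (4·3), the density $e^{-F_n}$ of $V_n$ is log-concave. Log-concave densities that converge in distribution to a continuous density converge uniformly (Cule & Samworth, 2010, Proposition 2). So $e^{-F_n}$ converges uniformly to the standard normal density, and convexity gives $F_n'(v)\to v$ for every $v$.

Choose bounded standardised functions $g_n(\phi)$ such that $k_n(W)=E(g_n\mid W)$ has $E(k_n^2)\to\rho$. Equation (4·2) and the variance bound of Lemma 2 give

$$E\{k_n'(W)^2\}\leqslant E\{{\rm var}(g_n\mid W)\,{\rm var}(T\mid W)\}\leqslant N.$$

Define $f_n(V_n)=k_n(W)/\{E(k_n^2)\}^{1/2}$. Then $f_n(V_n)$ is standardised, and

$$E\{f_n'(V_n)^2\}\leqslant N\,{\rm var}(W)/E(k_n^2)\to1/(\kappa\rho).$$

The integral of $f_n^2+f_n'^2$ over any bounded interval is therefore bounded in $n$. By the Arzelà–Ascoli theorem, a subsequence of $f_n$ converges locally uniformly to a continuous function $f$.

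We next check that no variance is lost in the tails. For $b>0$, put $\zeta(v)=f_n(v)\min\{1,(|v|-b)_+\}$. For large $n$, we have ${\rm sign}(v)F_n'(v)\geqslant b/2$ whenever $|v|\geqslant b$. Integration by parts then gives

$$\tfrac12b\,E(\zeta^2)\leqslant E\{{\rm sign}(V_n)F_n'\zeta^2\}=2E\{{\rm sign}(V_n)\zeta\zeta'\}\leqslant2\{E(\zeta^2)E(\zeta'^2)\}^{1/2},$$

with all functions evaluated at $V_n$. Since $\zeta'^2\leqslant2(f_n^2+f_n'^2)$, it follows that

$$\limsup_nE\{f_n(V_n)^2;\,|V_n|>b+1\}=O(b^{-2}).$$

Hence $f(A+B)$ has mean zero and variance one.

Finally, ${\rm var}\{E(f_n\mid\phi)\}\geqslant\{E(f_ng_n)\}^2=E(k_n^2)$. With $B_n'$ an independent copy of $B_n$, this gives

$$1-E(k_n^2)\geqslant E\{{\rm var}(f_n\mid\phi)\}=\tfrac12E\left[\{f_n(A_n+B_n)-f_n(A_n+B_n')\}^2\right].$$

Skorokhod's representation and Fatou's lemma yield $1-\rho\geqslant E[{\rm var}\{f(A+B)\mid A\}]$. The right side is at least $\kappa$, because the maximal correlation of a bivariate normal pair is the absolute value of its ordinary correlation (Gebelein, 1941). □

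*Proof of Theorem 3.* Lemma 3 and (4·5) give $e(\alpha_n)\geqslant\kappa_n-o(1)$. For the reverse inequality we need a function of $\theta$ alone that imitates $\phi$. By passing to subsequences, we may assume that $d$ is bounded or tends to infinity, and that $\kappa_n\to\kappa$. Since $e\leqslant1$, we may also assume that $\kappa<1$. We claim that

$$\phi=h(\theta)+v(u)+\eta,\qquad{\rm var}(\eta)=o(1/N),\tag{5·2}$$

for suitable functions $h$ and $v$.

If $d$ is bounded, let $\alpha'=1/(\nu+d)$, and let $\eta$ be the variable $\phi$ corresponding to $\alpha'$. By (2·4), the identity in (5·2) holds with $h=(\alpha'-\alpha_n)\log|\Sigma|$. Since $e_0(\alpha')\to1$,

$${\rm var}(\eta)=\psi'(N)\{1/\kappa_n(\alpha')-1\}=o(1/N).$$

If $d\to\infty$, let $\eta=n^{-1}\sum_i\log(g_i/T)$, with $g_i$ as in (2·5). Up to functions of $u$, the variable $W$ equals $\log Q-\alpha_n\log|\Sigma|$, and $n^{-1}\sum\log g_i$ equals $\log Q+n^{-1}\sum\log(\nu+\delta_i)$. The identity in (5·2) therefore holds with

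$$h(\theta)=-\alpha_n\log|\Sigma|-\frac1n\sum_i\log(\nu+\delta_i).\tag{5·3}$$

Since $\eta$ is independent of $T$,

$${\rm var}(\eta)=\psi'(m)/n-\psi'(nm)\leqslant1/(mN)=o(1/N).$$

This proves the claim.

The square root of an expected conditional variance is a seminorm, and $\phi$ is independent of $u$. Linear regression of $\phi$ on $W$ leaves residual variance $\kappa_n{\rm var}(\phi)$. Hence

$$\mathscr E_*(h)^{1/2}\geqslant{\rm sd}(\phi)-{\rm sd}(\eta),\qquad\mathscr E_{\alpha_n}(h)^{1/2}\leqslant\kappa_n^{1/2}{\rm sd}(\phi)+{\rm sd}(\eta).$$

As ${\rm var}(\phi)\geqslant(1-\kappa_n)/N$, we conclude that $\mathscr E_{\alpha_n}(h)/\mathscr E_*(h)\leqslant\kappa_n+o(1)$.

If $h$ is not square-integrable, truncate it at $\pm b$ and let $b\to\infty$. A conditional variance is half the mean squared difference of two conditionally independent copies, so both forms converge monotonically to their values at $h$. Thus $e(\alpha_n)\leqslant\kappa_n+o(1)$.

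The final assertions follow from

$$\max_\alpha e_0(\alpha)=\frac{\nu+d^2/d_*}{\nu+d},\qquad e_0\left(\frac1{\nu+d}\right)=\frac{\nu+d}{\nu+d_*}.\qquad\square$$

At $\alpha_n=1/(\nu+d)$, the function (5·3) is the observed-data loglikelihood divided by $N$, up to an additive constant. The high-dimensional loss is therefore attained by a quantity that is routinely monitored. By contrast, Theorem 1 shows that at $\hat\alpha$ the lag-1 autocorrelations of the coefficients and the precision matrix reveal no loss at all.

### 5·3. *The original experiment revisited*

When $d=1$, (2·4) gives $\tau=(\nu/S)G_1/G_0$, where $S$ depends only on $u$. If ${\rm var}(\tau)<\infty$, the factor $E(\nu^2/S^2)$ cancels from $\mathscr E_\alpha(\tau)/\mathscr E_*(\tau)$, and so

$$\frac{1-r_\alpha(\tau)}{1-r_*(\tau)}=\frac{E\{{\rm var}(G_1/G_0\mid W)\}}{{\rm var}(G_1/G_0)}.\tag{5·4}$$

The right side is free of the data. A single entry therefore determines an entire row of Meng and van Dyk's Table 1.

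For fixed $p$, the ratio (5·4) converges to (5·1) with $d=1$. Theorem 3 supplies the lower bound. For the upper bound, the ratio is at most $1-{\rm corr}^2(G_1/G_0,W)$. Differentiating (3·1) at $z=0$ gives the covariance, and this bound tends to

$$1-\frac{\{\alpha-(1-\alpha)/\nu\}^2}{(1+1/\nu)\{\alpha^2+(1-\alpha)^2/\nu\}}=\left[1+\frac{\{1-(1+\nu)\alpha\}^2}\nu\right]^{-1}.$$

Table 1 compares this limit with the published values. After calibration at one entry in each row, the remaining forty entries agree to within 0·01.

**Table 1.** *Lag-1 autocorrelations of $\tau$ reported by Meng & van Dyk (1999), and values predicted by (5·1) after calibration at the entry in bold*

| $\nu$ | | $\alpha=0$ | 0·1 | 0·2 | 0·3 | 0·4 | 0·5 | 0·6 | 0·7 | 0·8 | 0·9 | 1·0 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| 1 | Reported | 0·80 | 0·75 | 0·70 | 0·65 | 0·61 | **0·60** | 0·61 | 0·65 | 0·70 | 0·75 | 0·79 |
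| | Predicted | 0·80 | 0·76 | 0·71 | 0·66 | 0·62 | 0·60 | 0·62 | 0·66 | 0·71 | 0·76 | 0·80 |
| 2 | Reported | 0·69 | 0·62 | 0·56 | **0·53** | 0·54 | 0·58 | 0·64 | 0·70 | 0·76 | 0·80 | 0·84 |
| | Predicted | 0·69 | 0·62 | 0·56 | 0·53 | 0·54 | 0·58 | 0·64 | 0·71 | 0·76 | 0·81 | 0·84 |
| 4 | Reported | 0·56 | 0·48 | **0·45** | 0·48 | 0·56 | 0·65 | 0·72 | 0·78 | 0·83 | 0·86 | 0·89 |
| | Predicted | 0·56 | 0·48 | 0·45 | 0·48 | 0·56 | 0·65 | 0·73 | 0·79 | 0·83 | 0·86 | 0·89 |
| 9 | Reported | 0·27 | **0·19** | 0·27 | 0·44 | 0·60 | 0·71 | 0·78 | 0·84 | 0·87 | 0·90 | 0·92 |
| | Predicted | 0·27 | 0·19 | 0·27 | 0·44 | 0·60 | 0·71 | 0·79 | 0·84 | 0·87 | 0·90 | 0·92 |

## 6. Discussion

### 6·1. *Another model with the same structure*

The arguments for Theorems 1 and 2 apply to other models that have a decomposition like that of Lemma 1. Suppose that $y_i$ is Poisson with mean $\mu t_i\tilde q_i$, where the exposures $t_i>0$ are known, the $k\tilde q_i$ are independent ${\rm Ga}(k)$ variables with $k$ known, and $p(\mu)\propto1/\mu$. Take $q=\mu^\alpha\tilde q$, write $y_+=\sum y_i$, and assume that $nk>2$ and $y_+>1$. The same change of variables gives Lemma 1 with the two gamma variables

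$$G_0=k\sum\tilde q_i\sim{\rm Ga}(nk),\qquad G_1=\mu\sum t_i\tilde q_i\sim{\rm Ga}(y_+).$$

Here $\mu$ is $G_1/G_0$ times a function of $u$. By (3·1), the partial noncentring $\alpha=y_+/(y_++nk-1)$ gives $\mu$ exactly the lag-1 autocorrelation it has under marginal augmentation. By Lemma 2 and (4·5), its relative efficiency is at least $1-1/y_+$, whatever the exposures.

### 6·2. *Reparameterisation and overparameterisation*

Our comparisons are per iteration and assume exact draws. They do not charge conditional augmentation for its nonstandard draw of $\theta$, so marginal augmentation remains the practical choice for the $t$ model. They also rely on the invariant prior and on known $\nu$. Strict inequality of the geometric rates has been proved only for the univariate model with known location. In the other cases we have the two-sided bound (2·1). Theorem 3 concerns the worst ratio over all functions, which need not be the ratio of the two spectral gaps.

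Meng and van Dyk ended by asking whether overparameterisation can always do what reparameterisation does. For their own pair of samplers, the converse has a three-part answer. The best power matches marginal augmentation exactly on their autocorrelation criterion. It matches it for every function, up to a relative error of order $(p+d)/n$, when $\nu$ is fixed. It falls short by a fixed factor when $d$ is proportional to $n$ and $p=o(n)$.

This last loss is a property of the family $|\Sigma|^{-\alpha}\tilde q$. By Lemma 1, the data-dependent reparameterisation $\tilde q\mapsto(u,T)$ reproduces $P_*$ exactly. In this model, marginal augmentation delivers the benefit of that reparameterisation without requiring anyone to find it.

## References

Brascamp, H. J. & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22**, 366–89.

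Cule, M. & Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Statist.* **4**, 254–70.

Fernández, C. & Steel, M. F. J. (1999). Multivariate Student-$t$ regression models: Pitfalls and inference. *Biometrika* **86**, 153–67.

Fradelizi, M., Madiman, M. & Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, pp. 45–60. Cham: Birkhäuser.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* **21**, 364–79.

Hamura, Y. (2026). Trace-class results for MCMC algorithms for Student-$t$ regression models. arXiv:2606.05672.

Hobert, J. P. & Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. *Ann. Statist.* **36**, 532–54.

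Kagan, A. M., Linnik, Yu. V. & Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics.* New York: Wiley.

Khare, K. & Hobert, J. P. (2011). A spectral analytic comparison of trace-class data augmentation algorithms and their sandwich variants. *Ann. Statist.* **39**, 2585–606.

Liu, C., Rubin, D. B. & Wu, Y. N. (1998). Parameter expansion to accelerate EM: The PX-EM algorithm. *Biometrika* **85**, 755–70.

Liu, J. S., Wong, W. H. & Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81**, 27–40.

Liu, J. S. & Wu, Y. N. (1999). Parameter expansion for data augmentation. *J. Am. Statist. Assoc.* **94**, 1264–74.

Marchev, D. & Hobert, J. P. (2004). Geometric ergodicity of van Dyk and Meng's algorithm for the multivariate Student's $t$ model. *J. Am. Statist. Assoc.* **99**, 228–38.

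Meng, X.-L. & van Dyk, D. A. (1997). The EM algorithm—an old folk song sung to a fast new tune (with Discussion). *J. R. Statist. Soc.* B **59**, 511–67.

Meng, X.-L. & van Dyk, D. A. (1999). Seeking efficient data augmentation schemes via conditional and marginal augmentation. *Biometrika* **86**, 301–20.

Ollivier, Y. (2009). Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.* **256**, 810–64.

Papaspiliopoulos, O., Roberts, G. O. & Sköld, M. (2007). A general framework for the parametrization of hierarchical models. *Statist. Sci.* **22**, 59–73.

Roy, V. & Hobert, J. P. (2010). On Monte Carlo methods for Bayesian multivariate regression models with heavy-tailed errors. *J. Mult. Anal.* **101**, 1190–202.

Sahu, S. K. & Roberts, G. O. (1999). On convergence of the EM algorithm and the Gibbs sampler. *Statist. Comp.* **9**, 55–64.

Tanner, M. A. & Wong, W. H. (1987). The calculation of posterior distributions by data augmentation (with Discussion). *J. Am. Statist. Assoc.* **82**, 528–50.

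van Dyk, D. A. & Meng, X.-L. (2001). The art of data augmentation. *J. Comp. Graph. Statist.* **10**, 1–50.

van Dyk, D. A. & Meng, X.-L. (2010). Cross-fertilizing strategies for better EM mountain climbing and DA field exploration: A graphical guide book. *Statist. Sci.* **25**, 429–49.

Yu, Y. & Meng, X.-L. (2011). To center or not to center: That is not the question—an ancillarity–sufficiency interweaving strategy (ASIS) for boosting MCMC efficiency. *J. Comp. Graph. Statist.* **20**, 531–70.
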